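# Affine invariant quantile-based MANOVA: Simultaneous inference for the medians of all linear combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multivariate analysis of variance (MANOVA) provides simultaneous confidence intervals for all linear combinations of $d$ endpoints. Quantile-based MANOVA needs no moments, but it is tied to the given coordinates. We construct the median counterpart of the classical intervals for heterogeneous factorial designs and determine their critical value for all dimensions $d=o(n)$. For elliptical data of common shape and $d\to\infty$, the critical value is asymptotically $\kappa\sqrt d$, compared with $\sqrt d$ for means, where
$$\kappa=\frac{\sqrt2+\pi/2+\log(1+\sqrt2)}{\sqrt\pi}=2.181\ldots$$
The same constant governs independent component models, and unequal scatter matrices cannot increase it. Outside these models, the group-wise bootstrap finds the critical value up to a factor tending to one. As a by-product, we obtain the sharp constant for the halfspace depth of the centre of an elliptical distribution.

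**Keywords:** Affine Invariance; Directional Medians; Efron's Bootstrap; Factorial Designs; Heteroscedasticity; Simultaneous Confidence Intervals

## 1 Introduction

When several outcomes are recorded on each subject, a treatment effect often shows most clearly in a combination of them. Examples are a sum score, the difference of two body measurements, or a discriminant direction chosen after inspecting the data. Classical MANOVA covers such choices by the intervals of Roy and Bose (1953), which hold for all linear combinations at once. For one contrast and large samples, they extend $\sqrt d+O(1)$ standard errors to either side. However, they concern means and are unsuitable for heavy-tailed or contaminated data.

Baumeister, Ditzhaus and Pauly (2022) developed a robust alternative, QMANOVA, from the univariate method of Ditzhaus et al. (2021). They chose marginal quantiles over affine equivariant multivariate medians, in part because univariate post hoc analyses then remain compatible with the global test. They also named multiple contrast tests and simultaneous intervals as the next task. Since the median is not linear, marginal medians do not in general determine the median of a combination of endpoints. We therefore treat every linear combination as an endpoint and obtain

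i) an affine invariant test with compatible intervals for the medians of all linear combinations,

ii) free of moment assumptions,

iii) for heterogeneous groups in general factorial designs,

iv) in every dimension $d=o(n)$.

The main question is how wide these intervals have to be. For means, the estimation error is linear in the direction, and its maximum is the root of a quadratic form. For medians it is a rough, nonlinear function on the sphere. Our main result states that its standardized maximum is $(\kappa+o_P(1))\sqrt d$ for homogeneous elliptical data. The same holds for independent component models, and in both cases the homogeneous design is asymptotically least favourable. This yields an explicit critical value for the multivariate Behrens–Fisher problem for medians, with a constant that cannot be lowered.

Directional quantiles were studied by Kong and Mizera (2012), and their Bahadur–Kiefer theory recently in arXiv:2612.23403. In fixed dimension, maxima of sign statistics over directions go back to Hodges (1955) and Chaudhuri and Sengupta (1993), and the bootstrap over halfspaces to Beran and Millar (1986). In growing dimension, Vapnik–Chervonenkis theory gives the order $\sqrt d$ (see, e.g., Chen et al., 2018). To our knowledge, the constant was unknown even for a single normal sample. For finitely many means, sharp Gaussian approximations are due to Chernozhukov et al. (2026), and optimal interval widths are studied in arXiv:2612.47154. The former control the Kolmogorov distance, which is more than we do, but on a net of directions their bound is useful only if $d^3=o(n)$. The slight inflation of critical values that we use is due to Deng (2020).

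The value of $\kappa$ comes from spin glass theory. An expression of the same form is known for the ground state energy of certain smooth isotropic models (Chen and Sen, 2017; see also Jagannath and Tobasco, 2017) and as an algorithmic threshold (Huang and Sellke, 2025). Our upper bound adapts the comparison of Guerra (2003), in the form of Aizenman et al. (2003), with the cascades of Ruelle (1987). Our lower bound is modelled on the orthogonal increments of Subag (2021). The present process is not smooth and, under heterogeneity, not isotropic. We therefore prove both bounds directly. They hold for every $d$ and differ by an absolute constant.

Section 2 introduces the model and the hypotheses. Section 3 contains the intervals (Section 3.1), the explicit critical value (Section 3.2) and the bootstrap (Section 3.3). Section 4 discusses the limits of the results. All proofs are in the Appendix.

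## 2 Motivation and Set-Up

We observe independent vectors
$$X_{ij}\sim P_i\ \text{ on }\mathbb R^d,\qquad i\in\{1,\dots,k\},\ j\in\{1,\dots,n_i\},\qquad n=n_1+\dots+n_k .$$
The number of groups is fixed, whereas $d$ and the $P_i$ may depend on $n$. For $a\in\mathbb R^d\setminus\{0\}$, let $Q_{ia}$ be the quantile function of $a^\top X_{i1}$, and let $m_i(a)=Q_{ia}(1/2)$ be the directional median.

The research question is encoded by a fixed matrix $H\in\mathbb R^{r\times k}$ with nonzero rows. For a row $h$ put $\theta(h,a)=\sum_i h_im_i(a)$. We want intervals for all $\theta(h,a)$ and a test of
$$\mathcal H_0:\ \theta(h,a)=0\quad\text{for all rows }h\text{ and all }a\ne0. \tag{1}$$
Centring matrices and their Kronecker products give the usual main and interaction effects, and pairwise differences give all-pairs comparisons. For such contrasts, (1) is invariant under a common invertible affine map of the data. Our results do not require the rows to sum to zero, so they include the one-sample problem.

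If $a$ is restricted to the coordinate vectors, (1) becomes the hypothesis $(H\otimes I_d)\mathbf q=0$ of Baumeister et al. (2022) for the pooled vector $\mathbf q$ of marginal medians. For centrally symmetric distributions with unique directional medians, $m_i$ is linear and the two hypotheses coincide.

## 3 Statistical Methods

### 3.1 Construction of Tests and Intervals

All limits refer to $n\to\infty$, and the level $\alpha\in(0,1)$ is fixed.

**Assumption 1.** We have $d/n\to0$ and $\liminf n_i/n>0$ for every $i$.

**Assumption 2.** Each $P_i$ has a Lebesgue density. There are $u_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $n$, $i$ and $a$, the function $Q_{ia}$ is differentiable for $|u-1/2|<u_0$, with $s_i(a):=Q_{ia}'(1/2)>0$ and
$$\bigl|Q_{ia}'(u)/s_i(a)-1\bigr|\le\omega(|u-1/2|).$$

This is a uniform, affine invariant version of the usual condition of a positive and continuous density at the median. It holds for multivariate $t$-distributions with fixed degrees of freedom, including the Cauchy distribution, for any positive definite scatter matrices. It also holds for all log-concave densities, because $1/Q'_{ia}$ is then positive and concave on $(0,1)$.

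Let $\hat Q_{ia}$ be the empirical quantile function of the $a^\top X_{ij}$, and let $\hat\theta(h,a)=\sum_ih_i\hat Q_{ia}(1/2)$. The asymptotic variance of this estimator is
$$\sigma^2(h,a)=\sum_{i=1}^k\frac{h_i^2s_i(a)^2}{4n_i}.$$
We obtain $\hat\sigma^2(h,a)$ by inserting an interval-based estimator in the manner of McKean and Schrader (1984), with a window adapted to the dimension:
$$\hat s_i(a)=\frac{\hat Q_{ia}(1/2+t_i)-\hat Q_{ia}(1/2-t_i)}{2t_i},\qquad t_i=\sqrt{d/n_i}.$$
For a critical value $c$, the intervals are
$$\hat\theta(h,a)\pm c\,\hat\sigma(h,a). \tag{2}$$
We reject (1) if one of them excludes zero, so test and intervals are compatible. All intervals cover their targets exactly when
$$R_n=\max_h\sup_{a\neq0}\frac{|\hat\theta(h,a)-\theta(h,a)|}{\hat\sigma(h,a)}\le c .$$
The ideal critical value is therefore the unknown $(1-\alpha)$-quantile $c_n$ of $R_n$.

To describe it, let $A_{ia}=\{x:a^\top x\le m_i(a)\}$. Let $\mathbb B_1,\dots,\mathbb B_k$ be independent centred Gaussian processes on halfspaces with covariances $P_i(A\cap A')-P_i(A)P_i(A')$. Define
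$$w_i(h,a)=\frac{h_is_i(a)}{2\sqrt{n_i}\,\sigma(h,a)},\qquad Z_h(a)=2\sum_{i=1}^kw_i(h,a)\,\mathbb B_i(A_{ia}),\qquad M_n=\max_h\sup_{a\ne0}|Z_h(a)| .$$
Since $\sum_iw_i^2=1$, each $Z_h(a)$ is standard normal. Moreover $Z_h(-a)=-Z_h(a)$, so $\sup|Z_h|=\sup Z_h$.

**Proposition 3.** *Let Assumptions 1 and 2 hold.*

*i) The Lévy distance between the laws of $R_n/\sqrt d$ and $M_n/\sqrt d$ tends to zero.*

*ii) For every row $h$, we have $\sqrt{(d-2)_+}\le E\sup_aZ_h(a)\le C\sqrt d$, where $C$ depends only on $k$.*

Thus the critical value is of order $\sqrt d$ for every admissible distribution.

### 3.2 An Explicit Critical Value

Consider the location-scatter model
$$X_{ij}=\mu_i+\Sigma_i^{1/2}e_{ij}, \tag{3}$$
where the $\Sigma_i$ are positive definite and otherwise unrestricted. The law of $e_{ij}$ may differ between groups. The following theorem is our main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold in model (3), with spherically symmetric $e_{ij}$.*

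*i) For every $d$ and every row $h$,*
$$E\sup_aZ_h(a)\le\kappa\sqrt d .$$
*If the $\Sigma_i$ are proportional to each other, then also $E\sup_aZ_h(a)\ge\kappa\sqrt d-C_0$ with an absolute constant $C_0$.*

*ii) For every $\varepsilon>0$ and arbitrary $\Sigma_i$, the intervals (2) with*
$$c=(1+\varepsilon)\bigl(\kappa\sqrt d+\sqrt{2\log(r/\alpha)}\bigr)$$
*satisfy $\liminf P(R_n\le c)\ge1-\alpha$.*

*iii) If the $\Sigma_i$ are proportional and $d\to\infty$, then $R_n/\sqrt d\to\kappa$ in probability. Hence $c_n/\sqrt d\to\kappa$, and with $c=(\kappa-\varepsilon)\sqrt d$ the coverage tends to zero.*

The critical value in ii) requires neither resampling nor a scatter estimate. Each interval is computed by sorting the projected data, and the direction may depend on the data in any way.

For homogeneous normal data, a single median interval is asymptotically $\sqrt{\pi/2}\approx1.25$ times as long as the mean interval. By iii), this factor becomes $\kappa\sqrt{\pi/2}\approx2.73$ when all directions are covered in high dimension.

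The one-sample case also determines the first-order behaviour of Hodges' sign statistic, which is the empirical halfspace depth of the true centre.

**Corollary 5.** *Let $X_1,\dots,X_n$ be independent with a common density that is elliptical about $\mu$. If $d\to\infty$ and $d/n\to0$, then*
$$D_n:=\min_{a\ne0}\frac1n\#\{j:a^\top(X_j-\mu)\le0\}=\frac12-\Bigl(\frac\kappa2+o_P(1)\Bigr)\sqrt{\frac dn}.$$

The variable $D_n$ has the law of the smallest training error of a homogeneous linear classifier for normal data with random labels. This is the problem of Gardner and Derrida (1988), here far above capacity.

The constant does not depend on symmetry. The next theorem treats errors with independent components, as used in the simulations of Baumeister et al. (2022). It covers, for instance, their skewed $\chi^2_3$ errors, which are log-concave.

**Theorem 6.** *Let Assumptions 1 and 2 hold in model (3), and let $d\to\infty$. In each group, let the components of $e_{ij}$ be independent with a common law that does not depend on $n$ and has mean zero, variance one and a bounded density. Then*
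$$R_n\le(\kappa+o_P(1))\sqrt d ,$$
*with equality if the $\Sigma_i$ are proportional.*

### 3.3 Bootstrapping the Test Statistic

Outside model (3), we use the group-wise resampling scheme of Baumeister et al. (2022). From each group we draw $n_i$ vectors with replacement and mark all recomputed quantities by a star. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile, given the data, of
$$R_n^*=\max_h\sup_{a\ne0}\frac{|\hat\theta^*(h,a)-\hat\theta(h,a)|}{\hat\sigma^*(h,a)}.$$

**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*i) We have $c_n^*/c_n\to1$ in probability and $\liminf P(R_n\le(1+\varepsilon)c_n^*)\ge1-\alpha$.*

*ii) If $d$ is bounded, then $P(R_n\le c_n^*)\to1-\alpha$.*

*iii) If $d^{-1/2}\max_h\sup_a|\theta(h,a)|/\sigma(h,a)\to\infty$, the test with $c=(1+\varepsilon)c_n^*$ rejects with probability tending to one.*

Finally, the procedures tolerate gross errors.

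**Proposition 8.** *Theorems 4, 6 and 7 remain true if $o(\sqrt{nd})$ observations are replaced by arbitrary vectors, which may depend on the sample. Here $\theta$, $\sigma$ and $c_n$ refer to the uncontaminated distributions.*

## 4 Conclusion and Outlook

Quantile-based MANOVA can be affine invariant and still have compatible univariate post hoc analyses. The price is a critical value of $\kappa\sqrt d$ in place of $\sqrt d$. The constant is sharp for elliptical and independent component models and remains valid under unequal scatter matrices. For other distributions, the bootstrap supplies the appropriate constant.

The results have limits. For $d\to\infty$ they determine the length of the intervals to first order, and with a fixed inflation the coverage tends to one. Exact asymptotic coverage is proved only for bounded $d$. For small $d$ the explicit critical value is conservative, and we report no simulations. The bootstrap and the global test require a maximization over directions, for which we offer no efficient algorithm in high dimension. A search over only some directions does keep the level with the explicit critical value.

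Open questions are the limit law of $M_n-\kappa\sqrt d$ in the homogeneous elliptical case, where Theorem 4 shows tightness, the constants for other quantile levels, and the regime in which $d$ is proportional to $n$.

## Appendix A. Mathematical Foundation of Theorem 4

Put $\xi(x)=\frac2\pi\arcsin x$, $\vartheta(q)=q\xi'(q)-\xi(q)$ and $q_0=1/\sqrt2$. The function $\vartheta$ is nonnegative and increasing on $[0,1)$, since $\vartheta(0)=0$ and $\vartheta'(q)=q\xi''(q)$. The power series of $\xi$ has nonnegative coefficients.

An *arcsine process* is a centred Gaussian process on a unit sphere with covariance $\xi(v^\top v')$. All processes on spheres in this section have Hölder continuous covariances, and we use continuous versions.

**Lemma 9.**

*a) $\xi(x)\ge\xi'(q)x-\vartheta(q)$ for all $x\in[-1,1]$ and $q\in[q_0,1)$.*

*b) $q\,\xi''(q_0)\le\xi'(q)$ on $[0,1)$, with equality at $q_0$.*

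*c) On $[q_0,1)$, $\sqrt{\xi''}$ is an increasing, strictly convex function of $\xi'$.*

*d) $q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq=\kappa$.*

*Proof.* a) The right side is the tangent at $q$. It lies below $\xi$ on $[0,1]$ by convexity. As $\xi$ is concave on $[-1,0]$, only $x=-1$ remains to be checked. There the tangent equals $\xi(q)-(1+q)\xi'(q)$. This decreases in $q$, and at $q_0$ it equals $\frac12-\frac2\pi(1+\sqrt2)<-1$. (The tangent through $(-1,-1)$ is the one behind the constant of Goemans and Williamson, 1995.)

b) Since $\xi''(q_0)=4/\pi$, the claim reads $2q\sqrt{1-q^2}\le1$.

c) With $s=(1-q^2)^{-1/2}\ge\sqrt2$, we have $\xi'=\frac2\pi s$ and $\sqrt{\xi''}=\sqrt{2/\pi}\,T(s)$, where
$$T(s)=s(s^2-1)^{1/4},\qquad T'(s)=\frac{3s^2-2}{2(s^2-1)^{3/4}},\qquad T''(s)=\frac{3s(s^2-2)}{4(s^2-1)^{7/4}}.$$

d) The first term is $\sqrt{2/\pi}$. The substitutions $q=\cos\phi$ and $t=\sqrt{\tan\phi}$ turn the integral into
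$$\sqrt{\frac2\pi}\int_0^1\frac{2\,dt}{1+t^4}=\sqrt{\frac2\pi}\;\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}.\qquad\square$$

**Lemma 10 (upper bound).** *Let $G_1,\dots,G_k$ be independent arcsine processes on the unit spheres of $\mathbb R^{d_1},\dots,\mathbb R^{d_k}$. Let $\mathcal V$ be a $D$-dimensional subspace of $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_k}$. For unit vectors $v=(v_1,\dots,v_k)$ put*
$$Y(v)=\sum_{i:\,v_i\neq0}\|v_i\|\,G_i(v_i/\|v_i\|).$$
*Then $E\sup\{Y(v):v\in\mathcal V,\|v\|=1\}\le\kappa\sqrt D$.*

*Proof.* By continuity, it suffices to bound the maximum over a finite set $V$ of unit vectors in $\mathcal V$.

*Step 1: a covariance inequality.* The process has unit variance and covariance
$$\Gamma(v,v')=\sum_i\pi_i\,\xi(\rho_i),$$
where $\pi_i=\|v_i\|\|v_i'\|$ and $\rho_i$ is the cosine of the angle between $v_i$ and $v_i'$. We have $\sum_i\pi_i\le1$ and $\sum_i\pi_i\rho_i=v^\top v'$. Average Lemma 9 a) with weights $\pi_i$ at $\rho_i$ and weight $1-\sum_i\pi_i$ at $0$. This gives
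$$\Gamma(v,v')+\vartheta(q)\ge\xi'(q)\,v^\top v'\qquad\text{for all }q\in[q_0,1). \tag{4}$$

*Step 2: a Poisson cascade.* Fix $q_0<q_1<\dots<q_L<1$ and put
$$\tau_l=\sqrt{D\xi''(q_l)},\qquad\Delta_l=\xi'(q_l)-\xi'(q_{l-1}),\qquad\lambda_l=(\tau_l-\tau_{l-1})/\Delta_l .$$
By Lemma 9 c), $0<\lambda_1<\dots<\lambda_L$.

Take a rooted tree of depth $L$ in which every inner node has countably many children. Independently for each node at level $l-1$, assign to its children the points of a Poisson process on $\mathbb R$ with intensity $\lambda_le^{-\lambda_lu}du$. Let $U_\nu$ be the sum of these points along the path to the leaf $\nu$. In addition, let every node carry an independent mark whose law depends only on its level.

For a function $F$ of the marks along a path, set $F_L=F$ and $F_{l-1}=\lambda_l^{-1}\log E_le^{\lambda_lF_l}$, where $E_l$ integrates over the mark at level $l$. If these functions are finite and $F_0$ is integrable, then
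$$E\sup_\nu\,(U_\nu+F(\nu))=EF_0+K, \tag{5}$$
with a finite constant $K$ that does not depend on $F$.

Indeed, for Poisson points $u_j$ with parameter $\lambda$ and independent copies $W_j$ of a variable $W$,
$$P\bigl(\sup_j(u_j+W_j)\le t\bigr)=\exp\bigl(-e^{-\lambda t}Ee^{\lambda W}\bigr).$$
So the supremum equals $\lambda^{-1}\log Ee^{\lambda W}+\mathcal G/\lambda$ with a standard Gumbel variable $\mathcal G$. Apply this from the leaves upwards, conditionally on the marks of the ancestors. The Gumbel variable is independent of these marks, and $Ee^{\lambda_{l-1}\mathcal G/\lambda_l}<\infty$ because $\lambda_{l-1}<\lambda_l$. Each Gumbel variable therefore contributes only a constant at the next level, which proves (5).

*Step 3: comparison.* A node at level $l\ge1$ carries a centred normal vector in $\mathcal V$ with covariance $\Delta_lI_D$ and an independent centred normal number with variance $\vartheta(q_l)-\vartheta(q_{l-1})$. At the root we use $\xi'(q_0)I_D$ and $\vartheta(q_0)$. Let $g_\nu$ and $y_\nu$ be the sums of the vectors and of the numbers along the path to $\nu$. Each leaf also carries independent standard normal variables $\zeta_{\nu v}$, $v\in V$.

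Put $\eta=1+\vartheta(q_L)-\xi'(q_L)$. Then $0\le\eta\le1-\xi(q_L)$. With $Y$ independent of the tree, compare the Gaussian families
$$Y(v)+y_\nu\qquad\text{and}\qquad g_\nu^\top v+\sqrt\eta\,\zeta_{\nu v}.$$
Their variances agree. Take two distinct indices whose leaves have their last common node at level $l\le L$. The two covariances are then the two sides of (4) with $q=q_l$. Slepian's inequality, applied given $U$ on finite index sets and extended by monotone convergence, yields
$$E\max_VY+E\sup_\nu(U_\nu+y_\nu)\le E\sup_\nu\Bigl(U_\nu+\frac{\|g_\nu\|^2}{2\tau_L}+\frac{\tau_L}2+\sqrt\eta\max_{v\in V}\zeta_{\nu v}\Bigr). \tag{6}$$
Here we used $g^\top v\le\|g\|\le\|g\|^2/(2\tau_L)+\tau_L/2$.

*Step 4: evaluation.* We apply (5) to both suprema, and $K$ cancels. On the left,
$$EF_0=\frac12\sum_l\lambda_l\bigl(\vartheta(q_l)-\vartheta(q_{l-1})\bigr)\ge\frac12\sum_lq_{l-1}(\tau_l-\tau_{l-1}).$$
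On the right, the last term contributes at most $\lambda_L^{-1}\log|V|+\lambda_L\eta/2$. For the quadratic term, let $N$ be standard normal in $\mathcal V$. Since $\tau_l-\lambda_l\Delta_l=\tau_{l-1}>0$,
$$\frac1{\lambda_l}\log E\exp\Bigl(\frac{\lambda_l\|g+\sqrt{\Delta_l}N\|^2}{2\tau_l}\Bigr)=\frac{\|g\|^2}{2\tau_{l-1}}+\frac D{2\lambda_l}\log\frac{\tau_l}{\tau_{l-1}}\le\frac{\|g\|^2+D\Delta_l}{2\tau_{l-1}}.$$
The root contributes $D\xi'(q_0)/(2\tau_0)$, which equals $q_0\tau_0/2$ by Lemma 9 b). Summation by parts now turns (6) into
$$E\max_VY\le q_0\tau_0+\frac12\sum_{l=1}^L\Bigl(\frac{D\Delta_l}{\tau_{l-1}}+(q_l-q_{l-1})\tau_l\Bigr)+\frac{(1-q_L)\tau_L}2+\frac{\log|V|}{\lambda_L}+\frac{\lambda_L\eta}2 .$$

Keep the endpoint $q_L$ fixed and refine the partition. Half the sum tends to $\int_{q_0}^{q_L}\sqrt{D\xi''}$, and $\lambda_L$ tends to $\sqrt{\pi D/2}\,T'(s)$ with $s=(1-q_L^2)^{-1/2}$. Finally let $s\to\infty$. We have $1-q_L\le s^{-2}$, $\eta\le1/s$, $T(s)\asymp s^{3/2}$ and $T'(s)\asymp s^{1/2}$. Hence the last three terms vanish, and Lemma 9 d) completes the proof. $\square$

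**Lemma 11 (lower bound).** *An arcsine process $G$ on the unit sphere of $\mathbb R^d$ satisfies $E\sup G\ge\kappa\sqrt d-C_0$ with an absolute constant $C_0$.*

*Proof.* We may assume $d\ge3$. Let $B(q)=q\,\xi''(q_0)$ for $q\le q_0$ and $B(q)=\xi'(q)$ for $q\ge q_0$. By Lemma 9, $B$ is increasing, $B\le\xi'$ and $\int_0^1\sqrt{B'}=\kappa$. Put $\varrho=1-d^{-1/2}$, $p_{-1}=0$ and $p_j=1-\varrho^j$ for $j\ge0$.

For $0\le j\le d-1$, the function
$$\xi_j(x)=\xi(p_j+x)-\xi(p_j)-B(p_{j-1})x$$
is a power series with nonnegative coefficients that converges for $|x|\le1-p_j$. Let $Y_j$ be the centred Gaussian process with covariance $\xi_j(y^\top y')$ on $\{y\in\mathbb R^{d-j}:\|y\|^2=1-p_j\}$. Put $\mathcal E_j=E\sup Y_j\ge0$. Then $\mathcal E_0=E\sup G$.

Let $j\le d-2$. The linear coefficient of $\xi_j$ is at least $\beta_j^2:=B(p_j)-B(p_{j-1})$. We can therefore write
$$Y_j(y)=\beta_jW^\top y+\tilde Y(y),$$
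where $W$ is standard normal in $\mathbb R^{d-j}$ and $\tilde Y$ is independent of $W$ with covariance $\xi_j(y^\top y')-\beta_j^2y^\top y'$. Restrict $y$ to the points
$$y=\sqrt{p_{j+1}-p_j}\;W/\|W\|+z,\qquad z\perp W,\quad\|z\|^2=1-p_{j+1}.$$
Given $W$, the process $z\mapsto\tilde Y(y)$ has covariance $\xi_{j+1}(z^\top z')$ plus a constant. Its increments thus have the law of those of $Y_{j+1}$, and so
$$\mathcal E_j\ge\beta_j\sqrt{p_{j+1}-p_j}\;E\|W\|+\mathcal E_{j+1}.$$

For $j\ge1$ let $I_j=\int_{p_{j-1}}^{p_j}\sqrt{B'}$. As $p_{j+1}-p_j=\varrho(p_j-p_{j-1})$, the Cauchy–Schwarz inequality gives $\beta_j\sqrt{p_{j+1}-p_j}\ge\sqrt\varrho\,I_j$. Since $\operatorname{Var}\|W\|\le1$, we also have $E\|W\|\ge\sqrt{d-j-1}\ge(d-j-1)/\sqrt d$. Sum the recursion and append the nonpositive terms with $j\ge d-1$:
$$\mathcal E_0\ge\sqrt{\varrho/d}\,\sum_{j\ge1}(d-j-1)I_j\ge\kappa\sqrt d-\kappa-d^{-1/2}\sum_{j\ge1}(j+1)I_j .$$
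For $q\ge p_{j-1}$ we have $j-1\le\sqrt d\log\frac1{1-q}$. The last sum is therefore at most $2\kappa+J\sqrt d$, where $J=\int_0^1\sqrt{B'(q)}\log\frac1{1-q}\,dq$. This integral is finite because $\sqrt{B'(q)}=O((1-q)^{-3/4})$. We can take $C_0=3\kappa+J$. $\square$

## Appendix B. Empirical Processes and Consistency of the Variance Estimators

Assumptions 1 and 2 hold from here on. We write $\epsilon_n=\sqrt{d/n}$, and $C$ denotes constants that do not depend on $n$ or $d$. The symbols $O_P$ and $o_P$ refer to the joint law of data and bootstrap sample.

Let $\hat P_i$ and $P_i^*$ be the empirical measures of the sample and the bootstrap sample. Put $\mathbb G_i=\sqrt{n_i}(\hat P_i-P_i)$ and $\mathbb G_i^*=\sqrt{n_i}(P_i^*-\hat P_i)$. Let $\mathcal C$ consist of the closed halfspaces and the empty set.

This class has VC dimension at most $d+1$. For every probability measure, its $L_2$ covering numbers at radius $\delta\le1$ are therefore at most $(C/\delta)^{Cd}$ (van der Vaart and Wellner, 1996, Thm. 2.6.4). A bound of the same form follows for differences of indicators and for symmetric differences.

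Let $\mathcal F$ be a class of functions bounded by one, with such covering numbers and with second moments at most $\delta^2\le1$. The empirical process $\mathbb G$ of $n_i$ independent observations then satisfies
$$E\sup_{f\in\mathcal F}|\mathbb Gf|\le C\delta\sqrt{d\log(e/\delta)}+C\,d\log(e/\delta)/\sqrt{n_i} \tag{7}$$
(Chernozhukov et al., 2014a, Cor. 5.1). By Dudley's entropy bound, $\mathbb B_i$ satisfies (7) without the second term and has a version that is continuous in $L_2(P_i)$.

**Lemma 12.** *We have*
$$\Xi_n:=\max_i\sup_{A,A'\in\mathcal C}|(\hat P_i-P_i)(A\triangle A')|=O_P(\epsilon_n).$$
*For $\mathbb H\in\{\mathbb G_i,\mathbb G_i^*,\mathbb B_i\}$ and every sequence $\delta_n\to0$,*
$$\sup_{A\in\mathcal C}|\mathbb H(A)|=O_P(\sqrt d),\qquad\sup_{P_i(A\triangle A')\le\delta_n^2}|\mathbb H(A)-\mathbb H(A')|=o_P(\sqrt d). \tag{8}$$

*Proof.* The $O_P$ bounds are (7) with $\delta=1$, applied given the data in the case of $\mathbb G_i^*$. For the last bound we may enlarge $\delta_n$ so that $\delta_n\ge\epsilon_n^{1/4}$. Then the right side of (7) is $o(\sqrt d)$. For $\mathbb G_i^*$, note that $\Xi_n\le\delta_n^2$ with probability tending to one. On this event the pairs in question satisfy $\hat P_i(A\triangle A')\le2\delta_n^2$, and (7) applies under $\hat P_i$. $\square$

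**Lemma 13.** *Uniformly in $a$, for $u\in\{1/2-t_i,\,1/2,\,1/2+t_i\}$,*
$$\frac{\hat Q_{ia}(u)-m_i(a)}{s_i(a)}=u-\hat P_i(A_{ia})+o_P(\epsilon_n).$$
*The same holds with $\hat Q^*_{ia}$ and $P_i^*$. In particular, $\hat\sigma/\sigma$ and $\hat\sigma^*/\sigma$ tend to one in probability, uniformly in $(h,a)$.*

*Proof.* Let $\tilde P$ be $\hat P_i$ or $P_i^*$. In both cases $\sqrt{n_i}(\tilde P-P_i)$ satisfies (8). Let $F$ and $\tilde F$ be the distribution functions of the projection on $a$ under $P_i$ and $\tilde P$. Let $x$ be the $u$-quantile of $\tilde F$, and put $v=F(x)$. All remainders below are uniform in $a$.

The function $F$ is continuous and $\tilde F(x-)\le u\le\tilde F(x)$. The first part of (8) thus gives $v-u=O_P(\epsilon_n)$, and hence $v-1/2=O_P(\epsilon_n)$. By the second part, both $\tilde F(x-)$ and $\tilde F(x)$ equal $v+\tilde P(A_{ia})-1/2+o_P(\epsilon_n)$. Therefore
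$$v-1/2=u-\tilde P(A_{ia})+o_P(\epsilon_n).$$
When $|v-1/2|<u_0$, continuity of $Q_{ia}$ gives $x=Q_{ia}(v)$. The mean value theorem and Assumption 2 now yield the expansion. For the last claim, subtract the expansions at $u=1/2\pm t_i$ and use $t_i\ge\epsilon_n$. $\square$

We also need nets. Fix a row $h$ and $\delta\in(0,1)$. Every set of directions contains a non-random subset of size $N$, with
$$\log N\le Cd\log(e/\delta), \tag{9}$$
in which each direction $a$ of the set has a representative $b$ with $|w_i(h,a)-w_i(h,b)|\le\delta$ and $P_i(A_{ia}\triangle A_{ib})\le\delta^2$ for all $i$. To see this, take the common refinement of the partitions given by the covering numbers and by a grid for the weights. We call such a subset a $\delta$-net. By Dudley's bound, passing to it lowers the expected supremum of $Z_h$ by at most $C\delta\sqrt{d\log(e/\delta)}$.

## Appendix C. Proofs

We use Gaussian concentration repeatedly. If $S$ is the finite supremum of a centred Gaussian process with unit variance, then $P(\pm(S-ES)>t)\le e^{-t^2/2}$.

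### Proof of Proposition 3

i) We show at the same time that the Lévy distance between the conditional law of $R_n^*/\sqrt d$ and the law of $M_n/\sqrt d$ tends to zero in probability. Put
$$\Lambda(\mathbb H)=\max_h\sup_a\Bigl|2\sum_iw_i(h,a)\mathbb H_i(A_{ia})\Bigr|.$$
By Lemmas 12 and 13,
$$R_n=\Lambda(\mathbb G)+o_P(\sqrt d),\qquad R_n^*=\Lambda(\mathbb G^*)+o_P(\sqrt d),\qquad M_n=\Lambda(\mathbb B). \tag{10}$$
For each row take a $\delta$-net with $\delta=\epsilon_n^{1/4}$. Let $S(\mathbb H)$ be the vector of all values $\pm2d^{-1/2}\sum_iw_i(h,a)\mathbb H_i(A_{ia})$ on these nets. By (8), $\Lambda(\mathbb H)/\sqrt d=\max_lS_l(\mathbb H)+o_P(1)$ in all three cases.

The vector $S(\mathbb G)$ is a sum of $n$ independent centred vectors with entries bounded by $\rho=C/\sqrt{nd}$. Given the data, so is $S(\mathbb G^*)$. The vector $S(\mathbb B)$ has the law of the sum of independent Gaussian vectors with the covariances of the summands of $S(\mathbb G)$. The covariances of the bootstrap summands differ from these by at most $C\Xi_n/(nd)$ in each entry.

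We apply Lindeberg's method to a smoothed maximum, as in Chatterjee (2005). Let $\beta=d\,\epsilon_n^{-1/4}$, $f(x)=\beta^{-1}\log\sum_le^{\beta x_l}$ and $p(x)=\nabla f(x)$, which is a probability vector. By (9), $\sup_x|f(x)-\max_lx_l|\to0$.

Let $g$ and its first three derivatives be bounded by one, and put $\Psi=g\circ f$. The first three derivatives of $f$ in direction $y$ are the first three cumulants of $y$ under $p(x)$, multiplied by $1$, $\beta$ and $\beta^2$. Hence
$$\sum_{l,l'}|\partial_l\partial_{l'}\Psi(x)|\le C\beta,\qquad|D^3\Psi(x)[y,y,y]|\le C\beta^2\sum_lp_l(x)|y_l|^3 .$$
By Jensen's inequality, $p_l(x+ty)\le p_l(x)\exp(\beta|y_l-p(x)^\top y|)$ for $t\in[0,1]$. For a summand $y$ and fixed $x$, the variables $y_l$ and $p(x)^\top y$ are either bounded by $\rho$ or centred normal with variance at most $\rho^2$. Since $\beta\rho\to0$, each expected third-order Taylor remainder is at most $C\beta^2\rho^3$.

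Replacing the summands one at a time therefore gives
$$|E\Psi(S(\mathbb G))-E\Psi(S(\mathbb B))|\le Cn\beta^2\rho^3\le C\epsilon_n^{1/2}.$$
For the bootstrap, the second-order terms add $C\beta\Xi_n/d=O_P(\epsilon_n^{3/4})$. The $o_P$ remainders above are also negligible conditionally on the data, by Markov's inequality. All bounds are uniform in $g$. Smooth approximations to indicators of half-lines now give both claims.

ii) The upper bound is Dudley's bound with $\delta=1$. For the lower bound let $d\ge2$.

For $|u-1/2|<u_0$, the map $a\mapsto Q_{ia}(u)$ is continuous, because the law of $a^\top X_{i1}$ is weakly continuous in $a$ and $Q_{ia}$ is continuous at $u$. By Assumption 2, $\log s_i$ is a uniform limit of logarithms of difference quotients, so it is continuous as well. Hyperplanes are null sets, so $a\mapsto A_{ia}$ is continuous in $L_2(P_i)$. Thus $Z_h$ has continuous, odd paths on the unit sphere.

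Let $\mathbf Z(a)\in\mathbb R^{d-1}$ collect $d-1$ independent copies of $Z_h(a)$. By the Borsuk–Ulam theorem, $\mathbf Z$ has a zero on the sphere. The inequality of Gordon (1988) for unit-variance Gaussian families states that, for every finite set $V$,
$$E\min_{a\in V}\|\mathbf Z(a)\|\ge E\|W\|-E\max_{a\in V}Z_h(a),$$
where $W$ is standard normal in $\mathbb R^{d-1}$. As $V$ increases to a dense set, the left side decreases to zero. Hence $E\sup Z_h\ge E\|W\|\ge\sqrt{d-2}$. $\square$

### Proof of Theorem 4

In model (3) put $y_i(a)=\Sigma_i^{1/2}a/\|\Sigma_i^{1/2}a\|$ and $\gamma_i(a)=s_i(a)/\|\Sigma_i^{1/2}a\|$. Then
$$w_i(h,a)\,y_i(a)=\frac{h_i\gamma_i(a)}{\sqrt{n_i}}\;\Sigma_i^{1/2}\,\frac a{2\sigma(h,a)}. \tag{11}$$
Under spherical symmetry, $\gamma_i$ is constant and $P_i(A_{ia}\triangle A_{ib})=\pi^{-1}\arccos(y_i(a)^\top y_i(b))$. The covariance of $2\mathbb B_i(A_{ia})$ and $2\mathbb B_i(A_{ib})$ is therefore
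$$1-2P_i(A_{ia}\triangle A_{ib})=\xi(y_i(a)^\top y_i(b)).$$
So $Z_h$ has the law of $Y(v(\cdot))$ from Lemma 10, with $v_i(a)=w_i(h,a)y_i(a)$. By (11), the unit vectors $v(a)$ lie in a subspace of dimension $d$. This gives the upper bound in i).

If the $\Sigma_i$ are proportional, the weights do not depend on $a$ and all $y_i(a)$ coincide. Then $Z_h$ is an arcsine process in $y_1(a)$, and Lemma 11 gives the lower bound.

By concentration and a union bound over the rows, $P(M_n>\kappa\sqrt d+\sqrt{2\log(r/\alpha)})\le\alpha$. In the proportional case, $M_n=\kappa\sqrt d+O_P(1)$. Proposition 3 i) now yields ii) and iii). $\square$

### Proof of Corollary 5

The variable $D_n$ depends only on the directions of the standardized observations, so we may assume standard normal data. Take $k=r=1$. Almost surely, $1\le\hat P_1(A_{1a})+\hat P_1(A_{1,-a})\le1+d/n$ for all $a$. Hence
$$\Lambda(\mathbb G)=2\sqrt n\,(1/2-D_n)+O(d/\sqrt n).$$
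The claim follows from (10) and Theorem 4 iii). $\square$

### Proof of Theorem 6

By Proposition 3 i) and concentration, it suffices to prove the corresponding bounds for $E\sup Z_h$ with a fixed row $h$. We use the notation of (11).

Suppose that two centred Gaussian vectors $X,X'\in\mathbb R^N$ have unit variances and that $\operatorname{Cov}X\ge\operatorname{Cov}X'-\eta$ entrywise. Then
$$E\max X\le E\max X'+\sqrt{2\eta\log N}. \tag{12}$$
This is the Sudakov–Fernique inequality, applied after adding independent $N(0,\eta)$ noise to $X'$.

The densities of $y^\top e_{i1}$ are bounded uniformly over all unit vectors $y$ and all $d$ (Rudelson and Vershynin, 2015). Hence $\gamma_i\ge1/C$. Chebyshev's inequality and Assumption 2 give $\gamma_i\le C$.

*Upper bound.* Let $J_i(a)$ be the set of coordinates in which $y_i(a)$ exceeds $d^{-1/4}$ in absolute value. It has at most $\sqrt d$ elements. Let $z_i(a)$ be $y_i(a)$ with these coordinates set to zero.

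Partition the directions into cells as follows. On each cell and for each $i$, the set $J_i$ is constant, and $\gamma_i$, $\|z_i\|$ and each coordinate of $y_i$ in $J_i$ vary by at most $1/d$. We need at most $\exp(C\sqrt d\log d)$ cells. Call $i$ *active* in a cell if $\|z_i\|\ge d^{-1/2}$ throughout it. All $o(1)$ terms below are uniform over cells and over directions $a,b$ in the same cell.

Let $i$ be active, and let $\rho_i$ be the cosine of the angle between $z_i(a)$ and $z_i(b)$. These vectors have entries of size at most $d^{-1/4}$. By Lindeberg's theorem and a subsequence argument, the pair $(y_i(a)^\top e_{i1},\,y_i(b)^\top e_{i1})$ is within $o(1)$ in Prokhorov distance of
$$\bigl(L+\|z_i(a)\|N,\ L+\|z_i(a)\|N'\bigr).$$
Here $L=(y_i(a)-z_i(a))^\top e_{i1}$, and $N,N'$ are standard normal with correlation $\rho_i$ and independent of $L$.

Because the two projections have bounded densities, their distribution functions differ by $o(1)$. Using the median of the first as threshold for both thus changes the probability that their signs differ by $o(1)$. For the same reason, so does passing to the approximating pair.

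A threshold $t$ separates $N$ and $N'$ when $|N+N'-2t|<|N-N'|$. Sum and difference are independent and centred normal, so this is most likely for $t=0$, where it has probability $\pi^{-1}\arccos\rho_i$. Conditioning on $L$, we obtain
$$1-2P_i(A_{ia}\triangle A_{ib})\ge\xi(\rho_i)-o(1).$$
For inactive $i$, the two projections differ by $o(1)$ in $L_2$, and the left side is $1-o(1)$.

Define the unit vector $v(a)$ by $v_i(a)=w_i(h,a)z_i(a)/\|z_i(a)\|$ for active $i$ and $v_i(a)=w_i(h,a)\in\mathbb R$ otherwise. The sign of $w_i(h,a)$ does not depend on $a$. With $\Gamma$ from Lemma 10, we have thus shown
$$EZ_h(a)Z_h(b)\ge\Gamma(v(a),v(b))-o(1).$$
For active $i$, the ratio $\gamma_i/\|z_i\|$ is constant on the cell up to a factor $1+o(1)$. Delete the coordinates $J_i$ in (11) and divide by $\|z_i(a)\|$. It follows that all $v(a)$ in the cell lie within $o(1)$ of one subspace of dimension at most $d+k$.

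Each term of $\Gamma$ is a continuous function of $(\|v_i\|,\|v_i'\|,v_i^\top v_i')$ on a compact set. We may therefore replace $v(a)$ by the nearest unit vector of that subspace, at the cost of another $o(1)$.

Now fix $\delta$ and a $\delta$-net of all directions. By (9), (12) and Lemma 10, the expected maximum of $Z_h$ over the net points in one cell is at most $\kappa\sqrt{d+k}+o(\sqrt d)$. By concentration, maximizing over the cells adds at most $C(\sqrt d\log d)^{1/2}$. Let $n\to\infty$ and then $\delta\to0$ to obtain $E\sup Z_h\le(\kappa+o(1))\sqrt d$.

*Lower bound.* For proportional $\Sigma_i$, all $y_i(a)$ equal a common unit vector $y$, by which we index $Z_h$. Let $\mathcal D$ be the set of unit vectors with entries of size at most $d^{-1/4}$. Its normalized spherical measure $|\mathcal D|$ tends to one.

The central limit theorem holds uniformly on $\mathcal D$. Together with Assumption 2, applied to difference quotients, it gives $\gamma_i\to\sqrt{2\pi}$ uniformly on $\mathcal D$. So the weights are constant there up to $o(1)$, and $Z_h$ has covariance $\xi(y^\top y')+o(1)$ on $\mathcal D$.

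Let $G$ be an arcsine process. A uniformly rotated copy of $\mathcal D$ contains a given maximizer of $G$ with probability $|\mathcal D|$. The supremum over that copy is nonnegative, since $G$ is odd and $\mathcal D$ is symmetric. By rotation invariance and Lemma 11,
$$E\sup_{\mathcal D}G\ge|\mathcal D|\,E\sup G\ge(\kappa-o(1))\sqrt d .$$
The process $G$ is the process $Z_h$ of one standard normal sample, so it has $\delta$-nets. Apply (12) to $G$ and $Z_h$ on such a net of $\mathcal D$, and let $n\to\infty$ and then $\delta\to0$. $\square$

### Proof of Theorem 7

Let $z_n$ be the quantile function of $M_n$, and let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality gives
$$z_n(v)-z_n(u)\le\Phi^{-1}(v)-\Phi^{-1}(u)\qquad\text{for }u<v.$$
Together with the two bounds on Lévy distances in the proof of Proposition 3 i), this implies
$$c_n=z_n(1-\alpha)+o(\sqrt d),\qquad c_n^*=z_n(1-\alpha)+o_P(\sqrt d).$$
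We always have $z_n(1-\alpha)\ge\Phi^{-1}(1-\alpha/2)>0$. By Proposition 3 ii) and concentration, $z_n(1-\alpha)/\sqrt d$ is therefore bounded away from zero and infinity. Hence $c_n^*/c_n\to1$ in probability, and
$$P\bigl(R_n\le(1+\varepsilon)c_n^*\bigr)\ge P\bigl(R_n\le(1+\varepsilon/2)z_n(1-\alpha)\bigr)-o(1)\ge1-\alpha-o(1).$$
This proves i).

By Chernozhukov et al. (2014b, Cor. 2.1), $P(|M_n-x|\le t)\le4t(EM_n+1)$ for all $x$ and $t>0$. For bounded $d$, the distribution functions of $M_n$ are thus uniformly Lipschitz, and ii) follows.

For iii), note that
$$\max_h\sup_a|\hat\theta|/\hat\sigma\ge\max_h\sup_a|\theta|/\hat\sigma-R_n .$$
Both $R_n$ and $c_n^*$ are $O_P(\sqrt d)$, and $\hat\sigma/\sigma\to1$ uniformly by Lemma 13. $\square$

### Proof of Proposition 8

The replacement changes $\hat P_i$ by $o(\epsilon_n)$ in total variation. It therefore changes $\mathbb G_i$ by $o(\sqrt d)$, uniformly over all sets. Hence (8) for $\mathbb G_i$ and the bound on $\Xi_n$ persist, and $\Lambda(\mathbb G)$ changes by $o(\sqrt d)$. The arguments for $\mathbb G_i^*$ used the data only through $\Xi_n$. Thus Lemma 13 and both bounds on Lévy distances remain true, and the three theorems follow as before. $\square$
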